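# Sampling with Early Exits Improves the Compute-Optimal Scaling Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting hard samples saves gradient steps, but the candidates have to be scored. It has been unclear how much of the saving can survive once scoring is paid for. We settle this in a power-law model of binary classification, where computing $m$ features of a sample costs $m$ and leaves an approximation error of $m^{-\alpha}$. For every number $L$ of early exits and a broad family of label noise, we determine the minimax *total* training compute up to logarithmic factors. The upper bound is attained by a multi-exit version of the SIFT algorithm of Das et al. (2024). The lower bound holds for every learner, even one that computes features in any order, revisits samples and does all other arithmetic for free.

Selection with exact losses cannot improve on the exponent of uniform sampling, whereas selection with early exits can. For example, with $\alpha=1$ and clean labels, the best error at compute $B$ is $B^{-1/3}$ without early exits, $B^{-2/5}$ with one exit and $B^{-1/2}$ with logarithmically many. Under logistic noise, the speedup grows polynomially until it reaches the reciprocal of the irreducible error.

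## 1. Introduction

Stochastic gradient descent (SGD) minimizes a population loss $\mathbb E[f(w,x,y)]$ by repeating the update
$$w_+=w-\eta\nabla f(w,x,y)$$
on random samples $(x,y)$. A popular way to accelerate it is to draw $R$ candidates and update only on the hardest. This can save many steps, but every step then needs $R$ forward passes.

Das et al. (2024) address this overhead with SIFT, which ranks candidates by the loss or the entropy of an *early exit* of the model being trained. It reduced the time for BERT to reach a target accuracy from about 57 hours to 40–43 hours. Their convergence theory counts gradient steps, leaves out the cost of ranking, and compares two upper bounds. So it leaves open the question that motivates the method:

> With the cost of selection included, how much faster can training become? Does selection buy a constant factor or a better scaling law?

We answer this for classifiers built on a sequence of features whose importance decays as a power law. Our **contributions** are as follows.

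**(a)** In Section 5, we find the optimal total compute for every number of early exits.

- Theorem 5.2 gives a guarantee for SIFT trained from scratch. Its scores come from the current model, and all of its work is counted.
- Theorem 5.3 shows that **no learner** with the same number of exits does better by more than logarithmic factors.

For clean labels, the optimal error at compute $B$ is $B^{-e}$ up to logarithmic factors, with the following values of $e$.

| Early exits | General $\alpha$ | $\alpha=1$ |
|---|---|---|
| None (includes selection with exact losses) | $\alpha/(2+\alpha)$ | $1/3$ |
| $L$ | $\alpha\big/\big(1+\alpha+\frac1{1+\alpha+\dots+\alpha^L}\big)$ | $(L+1)/(2L+3)$ |
| Unrestricted | $\alpha/\max\{2,1+\alpha\}$ | $1/2$ |

A model of size $N$ is trained here on about $n=N^{1+\alpha}$ samples. The first row is the familiar cost $Nn$. The last row replaces it by $N^2+n$.

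**(b)** We determine how label noise limits the gain. Corollary 5.5 gives the exponents between clean labels and logistic noise. Corollary 5.6 shows that under logistic noise the speedup saturates at $1/F^*$, where $F^*$ is the irreducible error.

**(c)** Section 5.1 extends the upper bound to dependent non-Gaussian features and instance-dependent noise. Section 6 gives a condition, valid for any architecture, under which early exits find the *exact* hardest candidate.

## 2. Related Work

**Selection of samples with large losses.** Methods that favor hard samples include those of Katharopoulos and Fleuret (2018), Kawaguchi and Lu (2020) and Das et al. (2024). Their gains can disappear when the cost of selection is charged (Kaddour et al., 2023; Yin and Rush, 2024), although small scoring models have given net savings (Evans et al., 2023). Using early-exit losses and entropies to select training samples is the idea of Das et al. We add a placement of the exits, the number of survivors at each, and a proof that these are optimal.

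**Data pruning and scaling laws.** Sorscher et al. (2022) show that pruning can beat power-law scaling in the number of *retained* samples. Ayed and Hayou (2023) and Dohmatob et al. (2025) study the limits of pruning. These analyses do not charge for scoring the discarded samples. Gaussian features with power-law structure are a standard solvable model of compute-optimal training (Lin et al., 2024; Paquette et al., 2024), usually with regression targets and uniform sampling. To our knowledge, the optimal total compute with sample selection has not been determined before.

**Active learning of halfspaces.** Sampling near the current boundary saves labels (Balcan et al., 2007; Yan and Zhang, 2017; Zhang et al., 2020). Our analysis of the gradient steps uses ideas from this literature. The normalized logit and the distributional conditions of Section 5.1 follow Diakonikolas et al. (2020). Mussmann and Liang (2018) found that the label savings of uncertainty sampling scale as $1/F^*$. We show that the same ceiling governs total compute.

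**Early exiting and partial features.** Rejecting easy inputs early goes back at least to Viola and Jones (2001). Pelossof and Ying (2011) stop the computation of margins early during training and bound the stopping time in a random-walk model, without an error guarantee or a lower bound. Cesa-Bianchi et al. (2011) and Clarkson et al. (2012) charge for each feature read, as we do, and obtain norm- and margin-based bounds by sampling coordinates. Our selection step resembles successive halving (Karnin et al., 2013).

## 3. Notation

For a sequence $v$, the vectors $v_{\le m}$, $v_{>m}$ and $v_I$ keep the indicated coordinates and set the others to zero. Norms of vectors are Euclidean. We write $\operatorname{sig}(z)=1/(1+e^{-z})$, and $\varphi$ is the standard normal density.

Positive constants $c,C,C_0,\dots$ may depend on the parameters $\alpha,A,g_0,U$ below, and on $L$ when it is finite. They do not otherwise depend on the link function. The relation $\asymp$ hides such constants. The model size $N$ is at least a sufficiently large constant, and
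$$\delta:=N^{-\alpha},\qquad \Lambda:=C_0\log N,$$
where $C_0$ is sufficiently large.

## 4. Problem Setting

A sample has features $x=(x_1,x_2,\dots)$ and a label $y\in\{\pm1\}$. One may think of $x_j$ as the feature contributed by layer $j$ of a fixed network, scaled to unit variance. The *margin* is $u=\langle\theta,x\rangle$ for an unknown teacher $\theta$.

**Assumption 4.1 (Power-law teacher).** For fixed $\alpha,A>0$, the teacher lies in
$$\Theta:=\{\theta:\ \theta_1=1,\ \ \|\theta_{(2^\ell,2^{\ell+1}]}\|\le A2^{-\alpha\ell}\text{ for all integers }\ell\ge0\}.$$

Thus $1\le\|\theta\|\le C$ and $\|\theta_{>m}\|\le Cm^{-\alpha}$. The condition $\theta_1=1$ fixes the scale and sign.

**Assumption 4.2 (Link).** The link is $g=\tanh(\lambda/2)$, where the log-odds $\lambda$ is odd and nondecreasing, and $\lambda(r)/r$ is nonincreasing on $(0,\infty)$. We also allow $g=\operatorname{sign}$, which corresponds to clean labels. Finally, $g(1)\ge g_0$ for a fixed $g_0>0$.

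Examples are $\lambda(r)=\beta\operatorname{sign}(r)|r|^\kappa$ with $\kappa\in[0,1]$. The case $\kappa=0$ is random label flipping, and $\kappa=1$ is logistic regression.

**Assumption 4.3 (Gaussian data).** The features are i.i.d. $\mathcal N(0,1)$, and $\mathbb E[y\mid x]=g(u)$.

The irreducible error is $F^*=\mathbb P(\operatorname{sign}(u)\ne y)$. The excess error of a classifier $h$ is
$$\mathcal E(h):=\mathbb P(h(x)\ne y)-F^*=\mathbb E\big[\,|\mathbb E[y\mid x]|\;\mathbf 1\{h(x)\ne\operatorname{sign}(u)\}\big].$$

**Definition 4.4 (Oracle with $L$ early exits).** Let $L\in\{0,1,\dots,\infty\}$. A learner has two operations.

1. It may *draw* a fresh sample at cost 1 and see its label.
2. It may *request* any nonempty set of unread features of any drawn sample, at a cost equal to the size of the set.

It may make at most $L+1$ requests on each sample. Its choices may be randomized and may depend on everything seen so far. All other computation is free. It has *budget* $B$ if its total cost never exceeds $B$, and it may output any classifier.

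The case $L=0$ contains every method that decides which features of a sample to compute before seeing any of them. This includes any optimizer, any number of passes, growing the model during training, and selection by exact losses or gradient norms. Scoring with a small model on a subset of the features is an instance of $L=1$.

Define
$$\gamma_L:=\frac1{1+\alpha+\dots+\alpha^L},\qquad \gamma_\infty:=\max\{1-\alpha,0\},\qquad S_L:=N^{1-\gamma_L}.$$
Note that $1=S_0\le S_L\le N^\alpha$.

### 4.1 Multi-Exit SIFT Algorithm

The weights lie in the convex set $W=\{w\in\Theta:w_{>N}=0\}$. Projection onto $W$ resets $w_1$ and rescales dyadic blocks, which takes $O(N)$ operations. The logit, the early logit at depth $m$, and the cross-entropy loss are
$$t=\frac{\langle w,x\rangle}{\|w\|},\qquad t_m=\frac{\langle w_{\le m},x\rangle}{\|w\|},\qquad f(w,x,y)=\log(1+e^{-yt}).$$
At depth $m$, the **entropy-based** rule prefers small $|t_m|$, and the **loss-based** rule prefers small $yt_m$.

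For finite $L$, use the depths
$$m_j=\big\lceil N^{\gamma_L(1+\alpha+\dots+\alpha^{j-1})}\big\rceil,\qquad j=1,\dots,L+1.$$
For $L=\infty$, use $m_j=\min\{2^j,N\}$ for $j\le\lceil\log_2N\rceil$. In both cases the last depth is $N$. With $m_0=1$, we have $m_{j+1}\le2N^{\gamma_L}m_j^\alpha$.

One step of SIFT proceeds as follows, where $C_1$ is a large constant.

1. Draw $R$ candidates.
2. At each early exit $m_j$, keep the $\lceil C_1\Lambda(1+Rm_j^{-\alpha})\rceil$ most preferred survivors, or all of them if there are fewer.
3. At depth $N$, take the most preferred survivor $(x,y)$ and set $w\leftarrow\Pi_W(w-\eta\nabla f(w,x,y))$.

Summing over the exits, the oracle cost and the arithmetic of one step are at most
$$C\Lambda^2(N+RN^{\gamma_L})=C\Lambda^2N(1+R/S_L).\tag{1}$$
So $S_L$ candidates can be sifted for roughly the price of one forward pass.

We start at $w=e_1$ and halve the step size in stages. Let $\psi=c_1\delta R\,g(1/R)$ for a small constant $c_1$, and initially let $\rho=\operatorname{diam}(\Theta)$. While $\rho>\delta$, run $T$ steps of size $\eta$ and then halve $\rho$, where
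$$T=\Big\lceil\frac{4N\Lambda^3}{\psi^2}\Big\rceil,\qquad \eta=\frac{\rho\psi}{N\Lambda^3}.\tag{2}$$
The output is $\hat h(x)=\operatorname{sign}\langle w,x\rangle$.

## 5. Optimal Training Compute with and without Early Exits

**Definition 5.1.** For integers $1\le R\le N^\alpha$, let
$$K_R:=\frac{N^{1+2\alpha}}{(R\,g(1/R))^2},\qquad \mathcal C_L(N):=\min_R\ K_R\cdot N\Big(1+\frac R{S_L}\Big),\qquad \varepsilon_N:=\delta\,g(\delta).$$

Here $\varepsilon_N$ is the error level of a model of size $N$, and $K_R$ is the number of steps used to reach it.

**Theorem 5.2 (SIFT).** Suppose Assumptions 4.1–4.3 hold and $1\le R\le N^\alpha$. Entropy-based SIFT takes at most $C\Lambda^4K_R$ steps, and $\mathcal E(\hat h)\le C\varepsilon_N$ with probability at least $1-1/N$. For the minimizing $R$, its oracle cost and arithmetic are at most $C\Lambda^6\mathcal C_L(N)$.

The proof is in Appendix B.

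**Theorem 5.3 (Every learner).** Suppose Assumptions 4.2 and 4.3 hold. Take any learner with $L$ early exits and budget $B\le\mathcal C_L(N)/\Lambda^{10}$, even one that knows $\alpha$, $A$ and $g$. There is a teacher $\theta\in\Theta$ for which its output satisfies $\mathcal E(\hat h)>c\,\varepsilon_N$ with probability at least $2/3$.

The proof is in Appendix C. It rests on two estimates. First, each feature read from a sample of margin $u$ carries at most about $\frac{\delta^2}N\big(\frac{g(|u|+\delta)}{|u|+\delta}\big)^2$ nats about the teacher's coordinates in $(N,2N]$. Second, with only $L$ exits, it costs about $N^{\gamma_L}/b$ to find a sample with $|u|\le b$ and read $N$ of its features, however the search is organized.

The different constants in front of $\varepsilon_N$ are immaterial. Multiplying $N$ by $M\ge1$ divides $\varepsilon_N$ by at least $M^\alpha$ and multiplies $\mathcal C_L(N)$ by at most $M^{2+2\alpha}$.

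**Remark 5.4 (Exact losses do not help).** SGD with uniform sampling and a suitable ramp loss attains $\mathcal C_0(N)$ up to logarithmic factors; see the end of Appendix B. By Theorem 5.3, selection with exact losses gains at most a polylogarithmic factor over this baseline. Up to such factors, the optimal speedup from $L$ early exits is therefore $\mathcal C_0(N)/\mathcal C_L(N)$.

**Corollary 5.5 (Scaling exponents).** Let $\lambda(r)=\beta\operatorname{sign}(r)|r|^\kappa$ with fixed $\beta>0$ and $\kappa\in[0,1]$, or let the labels be clean and set $\kappa=0$. Up to powers of $\log B$, the minimax excess error achievable with probability $2/3$ at budget $B$ is $B^{-e_L}$, where
$$e_L=\frac{\alpha(1+\kappa)}{2+\alpha\min\{1+2\kappa,2\}-(1-\gamma_L)\min\{1,2-2\kappa\}}.$$
In particular, $e_0<e_1<e_2<\dots<e_\infty$ whenever $\kappa<1$.

*Proof.* We have $g(r)\asymp r^\kappa$ on $(0,1]$. Hence $\varepsilon_N\asymp N^{-\alpha(1+\kappa)}$ and
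$$\mathcal C_L(N)\asymp N^{2+2\alpha}\min_R\big(R^{2\kappa-2}+R^{2\kappa-1}/S_L\big).$$
Up to constants, the minimum is attained at $R\asymp N^\alpha$ if $\kappa\le1/2$, and at $R\asymp S_L$ otherwise. Now apply Theorems 5.2 and 5.3. ∎

For logistic noise of fixed strength, the exponent does not improve. Since our theorems are uniform in the link, they also describe the gain when that noise is small.

**Corollary 5.6 (Up to what point does the speedup grow?).** Let $\lambda(r)=\beta r$ with any $\beta\ge1$. Then $F^*\asymp1/\beta$ and
$$\frac{\mathcal C_0(N)}{\mathcal C_L(N)}\asymp\min\Big\{N^{1-\gamma_L},\frac1{F^*}\Big\}.$$

*Proof.* First, $F^*=\mathbb E[\operatorname{sig}(-\beta|u|)]\asymp1/\beta$. Next, $Rg(1/R)\asymp\min\{R,\beta\}$. With $R_*=\min\{\beta,N^\alpha\}$, this gives $\mathcal C_L(N)\asymp N^{2+2\alpha}(1+R_*/S_L)/R_*^2$. The ratio is thus of order $\min\{R_*,S_L\}=\min\{\beta,S_L\}$. ∎

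### 5.1 Beyond Gaussian Features

The algorithm does not need independent features or noise that depends on the margin alone.

**Assumption 5.7 (Well-behaved data).** There is $U\ge1$ such that, for all orthonormal $v,v'$:

1. $\mathbb P(|\langle v,x\rangle|\ge r)\le Ue^{-r/U}$ for all $r\ge0$, and $\langle v,x\rangle$ has density at most $U$.
2. $(\langle v,x\rangle,\langle v',x\rangle)$ has a density that is at most $U$ everywhere and at least $1/U$ on $[-1/U,1/U]^2$.

Moreover, $g(|u|)/U\le\operatorname{sign}(u)\,\mathbb E[y\mid x]\le Ug(|u|)$.

Conditions 1 and 2 hold with a universal $U$ for isotropic log-concave features (Lovász and Vempala, 2007, Section 5). With $g=\operatorname{sign}$, the last condition allows arbitrary flip probabilities bounded away from $1/2$, that is, Massart noise.

**Theorem 5.8.** Suppose Assumptions 4.1, 4.2 and 5.7 hold. Run entropy-based SIFT with $R=\lfloor N^\alpha\rfloor$, stopping once $\rho\le\Lambda^3\delta$. Its cost is at most $C\Lambda^6K_RN(1+R/S_L)$, and $\mathcal E(\hat h)\le C\Lambda^8\varepsilon_N$ with probability at least $1-1/N$.

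If $y=\operatorname{sign}(u)$ and $g=\operatorname{sign}$, the same holds when the loss-based rule is used in every stage with $\rho\le1/4$.

The proof is in Appendix D. Hence the optimal exponents for $\kappa\le1/2$ are attained on all such data. With clean labels, loss-based SIFT attains them after a constant number of warm-up stages.

## 6. Probability of Selecting the Hardest Sample

Das et al. (2024) first assume that approximate losses preserve the argmax. They then compute the probability of this event for two candidates and one exit in a linear network. Keeping a shortlist at each exit makes the event likely even for very large $R$, and this does not depend on the architecture.

**Theorem 6.1.** Consider $R$ i.i.d. candidates, each with a true score $Z$ and early scores $Z_1,\dots,Z_\ell$. Suppose $Z$ has density at most $V$, and $\mathbb P(|Z_j-Z|>\epsilon_j)\le p$ for each $j$. At exit $j$, keep at least $3(\Lambda+2VR\epsilon_j)$ survivors with the smallest $Z_j$, or all of them if there are fewer. Then the candidate with the smallest true score survives every exit with probability at least
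$$1-\ell Rp-(\ell+1)e^{-\Lambda}.$$

The proof is in Appendix E.

## 7. Conclusion and Limitations

We determined the total compute needed to train a classifier with sample selection in a power-law model. Exact losses leave the optimal exponent unchanged. Early exits improve it unless the labels near the boundary are too noisy, and multi-exit SIFT achieves the whole improvement.

The features in our model are fixed, and only the linear head is trained. We do not prove anything about learned features or multiclass prediction, and we report no experiments. The schedule uses $\alpha$ and the link. Finally, our bounds are tight only up to logarithmic factors, so they do not rule out useful constant-factor gains from exact losses or under heavy noise.

# Appendix

## A. Preliminaries for the Proofs

Call an event *negligible* if its probability is at most $N^Ce^{-\Lambda}$, with $C$ independent of $C_0$. All step counts and budgets below are at most $N^C$. So a union of negligible events over a run is negligible, and a large $C_0$ makes its probability smaller than any prescribed power of $1/N$.

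**Fact A.1.** On $(0,\infty)$, $g$ is nondecreasing and $g(r)/r$ is nonincreasing. Hence $g(br)\le\max\{1,b\}g(r)$ and $g(r)\ge g_0\min\{r,1\}$.

*Proof.* For $b\ge1$ and $r,z>0$, we have $\lambda(br)\le b\lambda(r)$ and $\tanh(bz)\le b\tanh z$. ∎

**Fact A.2 (Bernstein's inequality).** If martingale differences satisfy $\mathbb E[e^{|\xi_k|/b}\mid\text{past}]\le2$, then
$$\mathbb P\Big(\Big|\sum_{k\le n}\xi_k\Big|\ge r\Big)\le2\exp\Big(-c\min\Big\{\frac{r^2}{nb^2},\frac rb\Big\}\Big).$$

**Fact A.3 (Gaussian entropy contraction; Bakry et al., 2014, Chapter 5).** Let $Z\sim\nu$ and $Z'\sim\mathcal N(0,1)$ be independent, and let $|\varrho|\le1$. Then
$$\mathrm{KL}\big(\mathrm{Law}(\varrho Z+\sqrt{1-\varrho^2}Z')\,\big\|\,\mathcal N(0,1)\big)\le\varrho^2\,\mathrm{KL}(\nu\,\|\,\mathcal N(0,1)).$$
This is the decay of entropy along the Ornstein–Uhlenbeck semigroup.

**Fact A.4.** For probability measures $P,Q$ and any event $E$,
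$$P(E)\log\frac1{Q(E)}-\log2\le\mathrm{KL}(P\|Q)\le\chi^2(P\|Q).$$

## B. Proof of Theorem 5.2

Steps 1–3 use only condition 1 of Assumption 5.7, which Gaussian features satisfy. They apply to both selection rules.

**Step 1: the exact hardest candidate is selected.** Fix $w\in W$. Both scores $|t|$ and $yt$ have density at most $2U$. The error of either score at depth $m$ is at most $|\langle w_{>m},x\rangle|$. This is at most $C\Lambda m^{-\alpha}$ except with probability $Ue^{-\Lambda}$.

By Theorem 6.1, outside a negligible event, SIFT agrees at every step with the process that picks the best of the $R$ candidates by its exact score. We analyze that process. A union bound shows that its selected sample satisfies
$$\mathbb P(|\langle v,x\rangle|\ge r\|v\|)\le RUe^{-r/U}\quad\text{for each fixed }v\ne0.\tag{3}$$

**Step 2: the gradient.** For $w\in W$, put
$$D=\|w-\theta_{\le N}\|,\qquad a=\frac{\langle\theta,w\rangle}{\|w\|},\qquad v=\theta_{\le N}-\frac{aw}{\|w\|}.$$
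Then $v$ is the projection of $\theta_{\le N}-w$ onto $w^\perp$. The first coordinate of $\theta_{\le N}-w$ is zero and $w_1=1$. So its squared component along $w$ is at most $D^2(1-\|w\|^{-2})$. Therefore
$$cD\le\|v\|\le D,\qquad u=at+\langle v,x\rangle+\langle\theta_{>N},x\rangle.\tag{4}$$
The gradient is $G=-y\operatorname{sig}(-yt)\,P_{w^\perp}x_{\le N}/\|w\|$. For the selected sample,
$$\mathbb E\langle G,w-\theta_{\le N}\rangle=\frac{\Gamma(w)}{\|w\|},\qquad \Gamma(w):=\mathbb E[y\operatorname{sig}(-yt)\langle v,x\rangle].$$

**Step 3: one stage halves the distance.**

**Lemma B.1.** Let $\psi\le1$. Suppose $\Gamma(w)\ge\psi D\|w\|$ for all $w\in W$ with $\rho/4\le D\le2\rho$. If a stage with parameters (2) starts with $D\le\rho$, then it ends with $D\le\rho/2$, outside a negligible event.

*Proof.* Write $\Delta_k=w_k-\theta_{\le N}$ and $D_k=\|\Delta_k\|$. Since $\theta_{\le N}\in W$, projection does not increase the distance. Using $\sqrt{D^2+z}\le D+z/(2D)$, we get
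$$D_{k+1}\le D_k-\eta\frac{\langle G_k,\Delta_k\rangle}{D_k}+\frac{\eta^2\|G_k\|^2}{2D_k}.\tag{5}$$

Call step $k$ *active* if $D_k\in[\rho/4,2\rho]$. On active steps, let $\xi_k$ be $\langle G_k,\Delta_k\rangle/D_k$ minus its conditional mean. On other steps, let $\xi_k=0$. By (3) and (4), Fact A.2 applies with $b=C\Lambda$. Hence, outside a negligible event:

- every sum of $n$ consecutive $\xi_k$ is at most $C\Lambda^2\sqrt n$ in absolute value;
- $\|G_k\|\le C\Lambda\sqrt N$ for all $k$, by (3) applied to each coordinate.

On an active step, the last term in (5) is then at most $C\eta\psi/\Lambda\le\eta\psi/2$. So $n$ consecutive active steps change $D$ by at most
$$-\frac{\eta\psi n}2+C\eta\Lambda^2\sqrt n\le-\frac{\eta\psi n}4+\frac{C^2\eta\Lambda^4}{\psi}\le-\frac{\eta\psi n}4+\frac\rho8.$$
Also, any single step changes $D$ by at most $C\eta\Lambda\sqrt N\le\rho/8$.

An initial run of active steps thus stays below $9\rho/8$. Since $\eta\psi T/4\ge\rho$, it reaches $D<\rho/4$ by time $T$. Every later active run starts at $D\le3\rho/8$ and stays at or below $\rho/2$. ∎

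**Step 4: the drift for Gaussian features.** Entropy-based selection depends only on the candidates' logits. So the component of the selected $x$ orthogonal to $w$ is still standard Gaussian and independent of $t$, and $\mathbb E[y\mid x]=g(u)$ still holds.

Let $s^2=\|v\|^2+\|\theta_{>N}\|^2$. Write $u=at+sz$, where $z\sim\mathcal N(0,1)$ is independent of $t$. Then $\mathbb E[\langle v,x\rangle\mid t,z]=\|v\|^2z/s$. We also have
$$y\operatorname{sig}(-yt)=\tfrac12\big(y-\tanh(t/2)\big).\tag{6}$$
The $\tanh$ term contributes zero to $\Gamma$. Let $p$ be the density of the selected margin $u$. Writing $g$ as a Stieltjes integral and using $\mathbb E[z\mathbf 1\{z\ge r\}]=\varphi(r)$, we obtain
$$\Gamma(w)=\frac{\|v\|^2}{2s}\mathbb E[g(at+sz)z]=\frac{\|v\|^2}2\int p(r)\,dg(r).\tag{7}$$

The selected $t$ has density $R\varphi(t)\,\mathbb P(|\mathcal N(0,1)|>|t|)^{R-1}$. This is at least $cR$ on $[-1/R,1/R]$. Put $b=\frac12\max\{s,|a|/R\}$. We claim that $p\ge c/b$ on $[-b,b]$.

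- If $s\ge|a|/R$, then $|at|\le s$ with constant probability. Given such a $t$, the density of $u$ on $[-b,b]$ is at least $c/s$.
- If $s<|a|/R$, then $|sz|\le|a|/(2R)$ with constant probability. Given such a $z$, the density of $u$ on $[-b,b]$ is at least $cR/|a|$.

Thus (7) gives $\Gamma(w)\ge cD^2g(b)/b$.

Now let $\rho\ge\delta$ and $\rho/4\le D\le2\rho$. Then $b\le C(\rho+1/R)$. By Fact A.1 and $\delta\le1/R$,
$$\frac{\Gamma(w)}D\ge c\,\frac{\rho}{\rho+1/R}\,g(1/R)\ge c\,\delta R\,g(1/R).$$
So Lemma B.1 applies in every stage if $c_1$ is small. There are at most $C\Lambda$ stages, each with at most $C\Lambda^3K_R$ steps. At the end, $D\le\delta$. The cost bound follows from (1).

**Step 5: the excess error.** We have $\|\theta-w\|\le C\delta$. For a fresh sample, write $\langle\theta-w,x\rangle=ku+\zeta$. Here $|k|\le1/2$, and $\zeta$ is a centered Gaussian, independent of $u$, with standard deviation at most $C\delta$. If $\hat h(x)\ne\operatorname{sign}(u)$, then $|u|\le|ku+\zeta|$, and so $|u|\le2|\zeta|$. The density of $u$ is bounded, so Fact A.1 gives
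$$\mathcal E(\hat h)\le C\,\mathbb E[|\zeta|\,g(2|\zeta|)]\le Cg(\delta)\,\mathbb E[|\zeta|(1+2|\zeta|/\delta)]\le C\varepsilon_N.\qquad∎$$

**Justification of Remark 5.4.** Run SGD with uniform sampling on the loss obtained by clipping $-yt$ to $[-1/R,1/R]$. Its gradient is $-yP_{w^\perp}x_{\le N}/\|w\|$ when $|t|<1/R$, and zero otherwise. Apply schedule (2) to the nonzero updates.

A sample conditioned on $|t|<1/R$ satisfies (3) up to a constant. Its logit has density at least $cR$ on that interval, and its orthogonal component is an independent Gaussian. These are the only properties of the selection used in Steps 2–5. Outside a negligible event, each nonzero update takes at most $CR\Lambda$ draws. The total cost is at most $C\Lambda^5K_RRN$, which is at most $C\Lambda^5\mathcal C_0(N)$ for the best $R$.

## C. Proof of Theorem 5.3

Write $\gamma=\gamma_L$ and $S=S_L$, and define
$$J(b):=(g(b)/b)^2.$$
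By Fact A.1, $J$ is nonincreasing and $J(Mb)\ge J(b)/M^2$ for $M\ge1$.

### C.1 The teachers

Let $I=\{N+1,\dots,2N\}$. For $\omega\in\{\pm1\}^I$, set $\omega_j=1$ outside $I$ and define
$$\theta_1=1,\qquad \theta_j=\min\{A,1\}\,\omega_j\,j^{-\alpha-1/2}\quad(j\ge2).$$
These teachers lie in $\Theta$, and $\theta_j^2\asymp\delta^2/N$ for $j\in I$. Since $|\theta_j|$ is decreasing, every set $V$ of $m$ coordinates satisfies
$$\|\theta_{V^c}\|\ge\|\theta_{>m}\|\ge c\max\{m,1\}^{-\alpha}.\tag{8}$$

We will bound the success probability for uniformly random $\omega$, so we may assume the learner is deterministic. Until Section C.5, we fix $\omega$ and take probabilities under the corresponding law $P_\omega$. Let $u_i$ be the margin of sample $i$, and let $n_i$ be the total number of its features that the learner reads. There are at most $B$ samples, and $\sum_in_i\le B$.

### C.2 A partly read sample

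Suppose the label $y$ and the coordinates in $V$ of a sample have been revealed. Put
$$\tau=\langle\theta_V,x\rangle,\qquad \sigma=\|\theta_{V^c}\|,\qquad H(z)=\frac{1+y\,g(\tau+\sigma z)}2,\qquad \bar p=\int H\varphi.$$
Write $u=\tau+\sigma Z$.

Samples are independent, and the learner's choices are functions of revealed data. So, given the whole history, the unrevealed coordinates have density $H(Z)/\bar p$ with respect to the standard Gaussian law. In particular, $Z$ has the law $\nu$ with density $H\varphi/\bar p$.

Small values of $\bar p$ are rare, even at adaptively chosen times. To see this, fix a sample and a stopping time after it is drawn. Compare the process with one in which that sample's label is an independent fair coin. The likelihood ratio of the histories at the stopping time is $2\bar p$. Hence, restricting to the event that this time occurs,
$$\mathbb P(\bar p<e^{-\Lambda})\le2e^{-\Lambda},\qquad \mathbb E\Big[\mathbf 1\{\bar p<e^{-\Lambda}\}\log\frac1{\bar p}\Big]\le2\Lambda e^{-\Lambda}.\tag{9}$$

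**Lemma C.1.** Let $k=\mathrm{KL}(\nu\,\|\,\mathcal N(0,1))$. Then $k\le\log(1/\bar p)$. If $\bar p\ge e^{-\Lambda}$, the following also hold.

1. The density of $\nu$ is at most $C\sqrt\Lambda$.
2. If $\sigma\le C\delta$, then $k\le C\Lambda^6\delta^2\,\mathbb E_\nu[J(|u|+\delta)]+e^{-\Lambda}$.

*Proof.* The first bound follows from $H\le1$.

*Part 1.* For $|z|>2\sqrt\Lambda$, the density is at most $e^\Lambda\varphi(z)\le1$. Now let $|z|\le2\sqrt\Lambda$ and $0\le r\le\Lambda^{-1/2}$. Monotonicity of $g$ gives $H(z+yr)\ge H(z)$, and $\varphi(z+yr)\ge e^{-3}\varphi(z)$. Integrating over $r$ shows that the density at $z$ is at most $e^3\sqrt\Lambda$.

*Part 2.* Call $z$ *central* if $|z|\le4\sqrt\Lambda$. The other values have Gaussian mass at most $2e^{-8\Lambda}$. By Fact A.4, $k\le\operatorname{Var}(H)/\bar p^2$, where the variance is under $\mathcal N(0,1)$. We first show that
$$k\le C\Lambda^5\delta^2J(|\tau|+\delta)+e^{-\Lambda}.\tag{10}$$

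Suppose $|\tau|\le\Lambda^2\delta$, and put $b=2\Lambda^2\delta$. Central values have $|u|\le b$.

- If $g(b)\ge1/2$, then $k\le\Lambda\le4\Lambda g(b)^2$.
- If $g(b)<1/2$, then $|H-1/2|\le g(b)/2$ at central values. So $\bar p\ge1/5$ and $k\le Cg(b)^2+e^{-\Lambda}$.

Since $g(b)^2=b^2J(b)\le4\Lambda^4\delta^2J(|\tau|+\delta)$, both cases give (10).

Suppose instead that $|\tau|>\Lambda^2\delta$. At central values,
$$|u/\tau-1|\le\epsilon:=4\sqrt\Lambda\,\sigma/|\tau|\le C\Lambda^{-3/2}.$$
For clean labels, $H$ is constant at central values, and so $k\le2e^{-6\Lambda}$.

For the other links, $H=\operatorname{sig}(y\lambda(u))$, and Assumption 4.2 gives $|\lambda(u)/\lambda(\tau)-1|\le\epsilon$. Put $\ell=|\lambda(\tau)|$. We bound $|\log H(z)-\log H(0)|$ at central values, using $(\log\operatorname{sig})'(r)=\operatorname{sig}(-r)$.

- If $y=\operatorname{sign}(\tau)$, it is at most $\epsilon\ell e^{-\ell/2}\le\epsilon\min\{\ell,1\}$.
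- If $y=-\operatorname{sign}(\tau)$, then $e^{-\Lambda}\le\bar p\le e^{-\ell/2}+2e^{-8\Lambda}$, which forces $\ell\le3\Lambda$. The difference is at most $\epsilon\ell\le3\Lambda\epsilon\min\{\ell,1\}$.

In both cases it is at most $\epsilon':=C\Lambda\epsilon\,g(|\tau|)\le1$. It follows that $\bar p\ge cH(0)$ and $\operatorname{Var}(H)\le CH(0)^2\epsilon'^2+2e^{-8\Lambda}$. Hence
$$k\le C\Lambda^3\delta^2J(|\tau|)+2e^{-6\Lambda}.$$
As $J(|\tau|)\le4J(|\tau|+\delta)$, this proves (10).

Finally, central values have $\nu$-mass at least $1-2e^{-7\Lambda}\ge1/2$. They satisfy $|u|+\delta\le C\sqrt\Lambda(|\tau|+\delta)$. So $J(|\tau|+\delta)\le C\Lambda\,\mathbb E_\nu[J(|u|+\delta)]$, which completes the proof. ∎

### C.3 The cost of finding small margins

**Lemma C.2.** Let $\phi\ge0$ be bounded and integrable on $\mathbb R$. For every integer $n\ge1$,
$$\mathbb E\sum_i\mathbf 1\{n_i\ge n\}\,\phi(u_i)\le C\sqrt\Lambda\,\|\phi\|_1\,Bn^{-\gamma}+2Be^{-\Lambda}\|\phi\|_\infty.$$

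*Proof.* Consider a request that raises the number of read features of a sample from $m$ to $m'$. Call it *long* if $m'\ge n^\gamma\max\{m,1\}^\alpha$. Every sample with $n_i\ge n$ receives a long request:

- Let $L$ be finite, and suppose no request is long. By induction, fewer than $n^{\gamma(1+\alpha+\dots+\alpha^{j-1})}$ features have been read after $j\ge1$ requests. Since $j\le L+1$, this gives $n_i<n$.
- If $L=\infty$ and $\alpha\ge1$, the first request is long.
- If $L=\infty$ and $\alpha<1$, the request that first reaches $n$ features is long, because $m'\ge n\ge n^{1-\alpha}\max\{m,1\}^\alpha$.

Stop when the first long request on sample $i$ has been chosen but not yet answered. Suppose $\bar p\ge e^{-\Lambda}$ at that time. By Lemma C.1 and (8), the conditional density of $u_i$ is at most
$$C\sqrt\Lambda\max\{m,1\}^\alpha\le C\sqrt\Lambda\,m'n^{-\gamma}.$$
Since $m'\le n_i$, this case contributes at most $C\sqrt\Lambda\|\phi\|_1n^{-\gamma}\mathbb E[n_i]$. By (9), the other case contributes at most $2e^{-\Lambda}\|\phi\|_\infty$. Summing over $i$ proves the lemma. ∎

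### C.4 The total information

Let $Q$ be the law obtained by replacing $x_I$ in each sample with fresh independent Gaussians after its label is generated. The law of $(y,x_{I^c})$ is the same for all $\omega$. So $Q$ does not depend on $\omega$.

We enlarge the transcript without changing the learner's behavior. When a sample is drawn, record $(y,x_{I^c})$. Process requests for its unrecorded coordinates in $I$ one at a time:

- If fewer than $N/2$ of its coordinates in $I$ are recorded, record the requested one. This is a *small reveal*.
- Otherwise, record all the remaining ones. This is a *large reveal*.

Let $\mathcal K_\omega$ be the KL divergence between the laws of the enlarged transcript under $P_\omega$ and $Q$. We apply the chain rule. Drawing a sample contributes zero.

Just before any reveal, at least $N/2-1$ coordinates in $I$ are unrecorded. So Section C.2 applies to the enlarged history with $\sigma\asymp\delta$. Under $Q$, the unrecorded coordinates are standard Gaussian. Under $P_\omega$, they are tilted only along $Z$. A large reveal therefore contributes exactly $k$.

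For a small reveal, $x_j=\varrho Z+\sqrt{1-\varrho^2}Z'$, where $\varrho=\theta_j/\sigma$ and $Z'$ is an independent standard Gaussian. By Fact A.3, it contributes at most $\varrho^2k\le Ck/N$.

Sample $i$ has at most $\min\{n_i,N\}$ small reveals. It has at most one large reveal, and only if $n_i\ge N/2$. Apply Lemma C.1 at each reveal, use (9) when $\bar p<e^{-\Lambda}$, and use the tower property. This gives
$$\mathcal K_\omega\le\frac{C\Lambda^6\delta^2}N\,\mathbb E\sum_i\min\{n_i,N\}\,J(|u_i|+\delta)+1.\tag{11}$$
The last term absorbs errors totaling at most $CBN\Lambda e^{-\Lambda}$.

Now define
$$M:=\max_{R}\frac{(Rg(1/R))^2}{1+R/S},\qquad\text{so that}\qquad \mathcal C_L(N)=\frac{N^2}{\delta^2M}.$$
For $b\in[\delta,1]$, the choice $R=\lfloor1/b\rfloor$ shows that $J(b)\le4M(1+1/(bS))$. For $b>1$, we have $J(b)\le J(1)\le2M$. Hence
$$J(|u|+\delta)\le4M+\frac{4M}S\phi(u),\qquad \phi(u):=\frac{\mathbf 1\{|u|\le1\}}{|u|+\delta}.$$
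Here $\|\phi\|_1\le C\Lambda$ and $\|\phi\|_\infty=1/\delta$.

The constant term contributes at most $4MB$ to the sum in (11). For the other term, write $\min\{n_i,N\}=\sum_{n\le N}\mathbf 1\{n_i\ge n\}$ and apply Lemma C.2. Since $\sum_{n\le N}n^{-\gamma}\le N^{1-\gamma}\sum_{n\le N}1/n\le C\Lambda S$, we get
$$\mathbb E\sum_i\min\{n_i,N\}\,\phi(u_i)\le C\Lambda^{5/2}BS.$$
Substituting in (11) and using $B\le\mathcal C_L(N)/\Lambda^{10}$ gives, for every $\omega$,
$$\mathcal K_\omega\le C\Lambda^9\frac{NB}{\mathcal C_L(N)}+1\le\frac{CN}\Lambda.\tag{12}$$

### C.5 From information to classification error

Let $\omega,\omega'$ differ in at least $N/4$ places, and let $u,u'$ be their margins. Then $(u+u')/2$ and $(u-u')/2$ are independent centered Gaussians, with standard deviations of order $1$ and $\delta$ respectively.

With probability at least $c\delta$, the first has absolute value at most $\delta$ and the second has absolute value at least $2\delta$. On this event, $u$ and $u'$ have opposite signs and $|u|,|u'|\ge\delta$. So there is $c_*>0$ such that every classifier $h$ satisfies
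$$\mathcal E_\omega(h)+\mathcal E_{\omega'}(h)\ge3c_*\varepsilon_N.$$

For fixed $h$, the set $\{\omega:\mathcal E_\omega(h)\le c_*\varepsilon_N\}$ is therefore contained in a Hamming ball of radius $N/4$. By Hoeffding's inequality, it has uniform measure at most $e^{-N/8}$.

Let $\pi$ be the probability that $\mathcal E_\omega(\hat h)\le c_*\varepsilon_N$ when $\omega$ is uniform and the data follow $P_\omega$. If the data follow $Q$ instead, then $\hat h$ is independent of $\omega$, and this probability is at most $e^{-N/8}$. Apply Fact A.4 to the two joint laws of $\omega$ and the transcript. With (12), it gives
$$\pi N/8-\log2\le\mathbb E_\omega[\mathcal K_\omega]\le CN/\Lambda.$$
So $\pi\le1/3$ for large $N$. Some $\omega$ therefore has success probability at most $1/3$. ∎

## D. Proof of Theorem 5.8

Steps 1–3 of Appendix B apply unchanged. Since $R=\lfloor1/\delta\rfloor$, we have $\psi\le c_1g(2\delta)$. To use Lemma B.1, it is enough to prove
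$$\Gamma(w)\ge cD\,g(D)\qquad\text{when }D\ge\Lambda^3\delta/4.\tag{13}$$
For the loss-based rule, we may also assume $D\le1/2$.

Condition 2 of Assumption 5.7 gives $\mathbb P(|t|\le r)\ge cr$ for a single candidate and $r\le1/U$. So, outside a negligible event:

- some candidate has $|t|\le C\Lambda\delta$;
- all candidates have $|\langle\theta_{>N},x\rangle|\le C\Lambda\delta$ and $|\langle v,x\rangle|\le C\Lambda D$.

We work on this good event. By (3) and the Cauchy–Schwarz inequality, its complement changes $\Gamma$ by at most $\delta^2D$.

**Entropy-based rule.** For constants $M,c_2>0$, condition 2 and a union bound show that the selected sample satisfies
$$\mathbb P(|\langle v,x\rangle|\le c_2\|v\|)\le\mathbb P(|t|>M/R)+R\cdot U\cdot\frac{2M}R\cdot2c_2\le e^{-cM}+4UMc_2.$$
Choose $M$ large and then $c_2$ small, so that this is at most $1/4$.

Selection ignores the labels, so the selected label still has conditional mean $\bar y(x)=\mathbb E[y\mid x]$. By (4), $|u-\langle v,x\rangle|\le r_0:=C\Lambda\delta$. There are two cases.

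- If $|\langle v,x\rangle|\ge2r_0$, then $u$ and $\langle v,x\rangle$ have the same sign, and $\bar y(x)\langle v,x\rangle\ge|\langle v,x\rangle|\,g(|\langle v,x\rangle|/2)/U$.
- Otherwise, $\bar y(x)\langle v,x\rangle\ge-2Ur_0\,g(3r_0)$.

The $\tanh$ term in (6) contributes at most $C\Lambda^2\delta D$ in absolute value. Altogether,
$$\Gamma(w)\ge cDg(D)-Cr_0\,g(3r_0)-C\Lambda^2\delta D.$$
We have $r_0\le CD/\Lambda^2$, and $g(D)\ge c\Lambda^3\delta$ by Fact A.1. So (13) holds for large $N$.

**Loss-based rule.** Here $y=\operatorname{sign}(u)$ and $a\ge\|w\|-D\ge1/2$. By (4),
$$y\langle v,x\rangle=|u|-ayt-y\langle\theta_{>N},x\rangle\ge-ayt-C\Lambda\delta.\tag{14}$$
The selected sample minimizes $yt$, so it has $yt\le C\Lambda\delta$. The integrand of $\Gamma$ is therefore at least $-C\Lambda\delta$ throughout the good event.

For a small constant $c_3$, condition 2 shows that each candidate has probability at least $cD$ of satisfying
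$$\frac{\langle v,x\rangle}{\|v\|}\in\Big[\frac1{2U},\frac1U\Big],\qquad t\in[-2c_3D,-c_3D].$$
On the good event, such a candidate has $u>0$ by (4), and hence $yt\le-c_3D$.

Since $RD\ge c\Lambda^3$, with probability at least $1/2$ the good event holds and such a candidate exists. The selected sample then also has $yt\le-c_3D$, so $\operatorname{sig}(-yt)\ge1/2$. By (14), $\Gamma(w)\ge cD-C\Lambda\delta$, which proves (13).

**Conclusion.** By Lemma B.1, the final iterate has $\|\theta-w\|\le C\Lambda^3\delta$. For a fresh sample, $|\langle\theta-w,x\rangle|\le r_1:=C\Lambda^4\delta$ except with probability $Ue^{-\Lambda}$. When this holds, $\hat h(x)\ne\operatorname{sign}(u)$ forces $|u|\le r_1$. Hence
$$\mathcal E(\hat h)\le Cr_1g(r_1)+Ue^{-\Lambda}\le C\Lambda^8\varepsilon_N.$$
The cost bound follows from (1) and (2). ∎

## E. Proof of Theorem 6.1

If $R\le\Lambda$, no candidate is discarded. Otherwise, choose $z_0$ with $\mathbb P(Z\le z_0)=\Lambda/R$, and put $\mu_j=\Lambda+2VR\epsilon_j$. Consider three events.

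1. The smallest true score is at most $z_0$. This fails with probability at most $e^{-\Lambda}$.
2. Every candidate has $|Z_j-Z|\le\epsilon_j$ for every $j$. This fails with probability at most $\ell Rp$.
3. For every $j$, at most $3\mu_j$ candidates have $Z\le z_0+2\epsilon_j$. Each count is binomial with mean at most $\mu_j$. By Chernoff's bound, it exceeds $3\mu_j$ with probability at most $e^{-\mu_j}\le e^{-\Lambda}$.

Suppose all three hold. Any candidate whose score at exit $j$ is at most that of the true minimizer has $Z\le z_0+2\epsilon_j$. There are at most $3\mu_j$ such candidates, including the minimizer itself. So the minimizer is kept at every exit. ∎
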